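# Rate of Convergence for Push-Sum and Distributed Optimization with Markovian Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider push-sum and distributed convex optimization on $n$ nodes, where the directed communication graph is driven by $K$ independent finite Markov chains, called channels. Suppose that each node keeps at least half of its value in every round, and that the $m$-step transition probabilities of each channel are at least $1/B$ times its stationary probabilities. We show that the mixing time of push-sum lies between $\tau$ and $O\big(4^mB^2(\tau+mB\log 2K)\log n\big)$, where $\tau$ is the mixing time of the first-moment dynamics, that is, of one particle jointly with the channels. No reversibility or balance is assumed. A periodically scheduled network with one two-state channel shows that the exponent in $B^2$ cannot be lowered, and a four-node network shows that exponential dependence on $m$ is necessary. Both factors disappear under a simple modification of push-sum, provided that the nodes know a sufficiently long window length. When $\tau$ and the mean flooding time are finite, we obtain an $O(1/\sqrt t)$ rate for Lipschitz convex objectives, with a constant that does not involve the smallest push-sum weight.

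## 1 Introduction

Each of $n\ge2$ nodes holds a private convex function $f_i:\mathbb R^d\to\mathbb R$, and together they wish to solve

$$\text{minimize } F(\mathbf z)\triangleq\sum_{i=1}^n f_i(\mathbf z),\qquad \mathbf z\in\mathbb R^d, \tag{1}$$

by exchanging messages over directed links that come and go at random. Rezaeinia and Gharesifard [1], see also [2], obtained a convergence rate when the graphs are drawn independently at each time. Real links have memory, since a link that has just failed tends to stay down. The purpose of this paper is to determine how much memory can slow push-sum down relative to its first-moment dynamics, and to derive a rate for (1) from the answer.

### 1.1 Mathematical Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm, $e_j$ for the standard basis vectors and $A'$ for the transpose of $A$. We use the Efron–Stein inequality [3] in the following form. If $H$ is a square-integrable function of independent variables $Y_1,\dots,Y_r$, and $H^{(l)}$ is any function of these variables that does not depend on $Y_l$, then $\operatorname{Var}H\le\sum_l\mathbb E(H-H^{(l)})^2$.

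#### 1.1.1 Graph theory

The graph $G(t)$ at time $t\ge0$ is a directed graph on $[n]$ with all self-loops. The out-degree $d_j(t)$ counts the self-loop. A *time-respecting path* in $G(s),\dots,G(t-1)$ uses one edge of each of these graphs, in order.

#### 1.1.2 Sequences of column-stochastic matrices

With $G(t)$ comes a column-stochastic matrix $W(t)$ such that $W_{ij}(t)>0$ only if $(j,i)$ is an edge. The *standard weights* put $1/d_j(t)$ on each edge leaving $j$. Averaging them with the identity gives the *lazy weights*, for which $W_{ii}(t)\ge1/2$. Let $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(s,s)=I$, and

$$\Lambda(t,s)=\max_{j,k}\tfrac12\|\Phi(t,s)(e_j-e_k)\|_1 .$$

This is the 1-norm of $\Phi(t,s)$ on vectors with zero sum, and it is non-increasing in $t$.

Given the matrices, a *particle* $X(t)$ moves from $j$ to $i$ at time $t$ with probability $W_{ij}(t)$. Thus $\Phi(t,s)e_j$ is the law of $X(t)$ given the matrices and $X(s)=j$.

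### 1.2 Push-sum Algorithm

Push-sum [4] iterates $x(t+1)=W(t)x(t)$ and $y(t+1)=W(t)y(t)$ from $y(0)=\mathbf 1$. Node $i$ estimates the initial average $\bar x$ by $z_i(t)=x_i(t)/y_i(t)$. We have

$$\sum_i y_i(t)\,|z_i(t)-\bar x|\le\Lambda(t,0)\,\|x(0)-\bar x\mathbf 1\|_1,$$

and $\Lambda(t,0)$ is the best constant in this inequality.

In many models, *whether* products of random stochastic matrices converge is decided by first moments. This was shown for stationary ergodic sequences by Tahbaz-Salehi and Jadbabaie [5], and for independent balanced sequences by Touri and Nedić [6], under conditions on the diagonal entries.

Less is known about *how fast* they converge. The bounds of [7] for independent graphs rest on worst-case estimates of matrix entries. Gerencsér and Gerencsér [8] identified the almost sure exponent as a gap between Lyapunov exponents. For Markov switching among $M$ modes, Gerencsér and Kornyik [9] bound this exponent through a second-moment matrix of order $n^2M$. They also show that the first-moment matrix, of order $nM$, gives a lower bound on their estimate. We prove a bound in the other direction. To our knowledge, no such bound was available for directed graphs with memory.

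## 2 Statement of the Problem

Each $f_i$ is $L$-Lipschitz, and (1) has a minimizer $\mathbf z^*$. As in [1], nodes know their current out-degrees, so they can implement standard or lazy weights. They do not know $n$ or the law of the graphs.

We ask two questions. First, when the graphs are driven by Markov chains, how much longer can the random product $\Phi(t,s)$ take to mix than its first moment does? Second, can (1) be solved at a rate governed by that mixing time? The analyses in [1, 10, 11] pay in addition for a lower bound on $y_i(t)$, which is exponentially small in $n$. On random graphs, the unmodified weights generally have no such bound.

## 3 The Gated-Division Algorithm

The algorithm of [1] protects the division by silencing nodes with small $y_i(t)$. This makes the matrices depend on the state. We leave the transmissions alone and restrict which nodes may divide. The underlying scheme is push-sum dual averaging [12], which builds on [13].

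Starting from $\mathbf x_i(0)=0$, $w_i(0)=0$ and $y_i(0)=1$, the nodes update

$$
\begin{aligned}
\mathbf x_i(t+1)&=\sum_j W_{ij}(t)\big(\mathbf x_j(t)+\mathbf g_j(t)\big),\\
w_i(t+1)&=\sum_j W_{ij}(t)\big(w_j(t)+1\big),\\
y_i(t+1)&=\sum_j W_{ij}(t)\,y_j(t),
\end{aligned}\tag{2}
$$

where $\mathbf g_j(t)$ is a subgradient of $f_j$ at $\mathbf z_j(t)$. Node $i$ is *eligible* at time $t$ if

$$w_i(t)+1\le(t+1)\,y_i(t). \tag{3}$$

Both sides of (3) sum over $i$ to $n(t+1)$, so some node is always eligible. At time $0$ all nodes are.

Each node also stores and broadcasts a pair $(\sigma_i(t),\mathbf q_i(t))$. An eligible node sets it to $(t,\mathbf x_i(t)/y_i(t))$. Any other node copies a pair with the largest stamp $\sigma$ among those it has just received, including its own. For a parameter $\alpha_0>0$, the estimates are

$$\mathbf z_i(t)=-\alpha(t)\,\mathbf q_i(t),\qquad \alpha(t)=\frac{\alpha_0}{\sqrt{t+1}},\qquad \tilde{\mathbf z}_i(t)=\frac1t\sum_{s<t}\mathbf z_i(s).$$

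## 4 Random Setting and Main Results

**Assumption 1.**

1. The *mode* $\xi(t)=(\xi^1(t),\dots,\xi^K(t))$ consists of independent finite Markov chains, the *channels*, with arbitrary initial states. Channel $e$ has transition matrix $Q_e$ and stationary law $\mu_e$. For some integer $m\ge1$ and some $B\ge1$,
$$Q_e^m(a,b)\ge\mu_e(b)/B\qquad\text{for all }e,a,b.$$
2. $G(t)$ and $W(t)$ are deterministic functions of $(t,\xi(t))$, and $W_{ii}(t)\ge\eta>0$.

The functions in part 2 are arbitrary, so links may share channels and follow a schedule. The assumption covers the following models.

- *Independent graphs*, as in [1], have $K=m=B=1$.
- *Bursty links* of Gilbert–Elliott type use one two-state channel per link. If the failure and recovery probabilities of each link sum to a number in $[1/B,1]$, then $m=1$.
- *Switching by any irreducible aperiodic finite chain* has $K=1$, $B=2$ and some finite $m$.

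The pair $(\xi(t),X(t))$ is a Markov chain. Its transition probabilities from $(a,j)$ to $(b,i)$ are the first moments $\mathbb E[\mathbb 1_{\{\xi(t)=b\}}\Phi_{ij}(t,s)\mid\xi(s)=a]$. Let $\Delta(t,s)$ be the largest total variation distance between its laws at time $t$, when started at time $s$ from two states $(a,j)$ and $(a,k)$ with the same mode.

**Definition 1.** The *first-moment mixing time* $\tau$ is the least $u$ such that $\Delta(s+u,s)\le1/4$ for all $s$. The *push-sum mixing time* $\tau^*$ is the least $u$ such that $\mathbb E[\Lambda(s+u,s)\mid\xi(s)=a]\le1/4$ for all $s$ and $a$.

The triangle inequality gives $\tau\le\tau^*$. Our main result is a converse.

**Theorem 1.** *Suppose that Assumption 1 holds and $\tau<\infty$. Let*

$$\beta=300\,B^2\,\eta^{1-2m}\,\big(\tau+mB\ln(16K)\big).$$

*Then, for all $t\ge s$ and all $a$,*

$$\mathbb E[\Lambda(t,s)\mid\xi(s)=a]\le2n\,e^{-(t-s)/\beta}. \tag{4}$$

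*In particular, $\tau\le\tau^*\le\lceil\beta\ln(8n)\rceil$.*

The cost is quadratic in $B$ and exponential in $m$, while the number of channels enters only through a logarithm. Neither of the first two dependences is an artifact of the proof.

**Theorem 2.** *There are networks satisfying Assumption 1, with standard weights and $\eta=1/2$, as follows.*

1. *For every even $B\ge2$ and $p\in(0,1/2]$, there is one with $2B$ nodes, a single two-state channel, $m=1$ and a schedule of period $B$, such that*
$$\tau\le\frac{35B}{p},\qquad\tau^*\ge\frac{B^3}{512\,p}.$$
2. *For every $k\ge3$, there is one with four nodes, $K=B=1$ and $m=6k$, whose graph depends on the mode only, such that $\tau\le Ck$ and $\tau^*\ge2^k$. Here $C$ is a universal constant.*

Thus bursts of geometric duration cost at most a quadratic factor, whereas bursts of fixed duration can cost an exponential one. We do not determine the best exponent of $B$ in the narrower class of fixed graphs with a separate channel on each link.

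If a long enough window is known, both factors can be avoided.

**Corollary 1.** *Under Assumption 1, let $\ell\ge\tau+m\lceil B\ln(2K)\rceil$ be a multiple of $m$. Suppose that at each time $k\ell$ every node sets aside half of its push-sum values, and adds them back at time $(k+1)\ell$. Then the coefficient $\Lambda$ of the resulting product over $k$ windows has expectation at most $2ne^{-ck}$, where $c>0$ is universal.*

For the optimization result, let $D_i(t)$ be the least $u\le t$ such that every node has a time-respecting path to $i$ in $G(t-u),\dots,G(t-1)$. Put $D_i(t)=t$ if there is no such $u$. The *mean flooding time* is $D=\sup_{i,t}\mathbb E D_i(t)$.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\tau$ and $D$ are finite. Let $M=D+\beta\ln(n\beta)$. For every $\alpha_0>0$, $i\in[n]$ and $t\ge1$, the gated-division algorithm satisfies*

$$\frac1n\,\mathbb E\big[F(\tilde{\mathbf z}_i(t))-F(\mathbf z^*)\big]\le\frac1{\sqrt t}\left(\frac{\|\mathbf z^*\|^2}{2\alpha_0}+200\,\alpha_0L^2M\right).$$

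Optimizing over $\alpha_0$ gives $20L\|\mathbf z^*\|\sqrt{M/t}$.

In the memoryless setting of [1], $\tau$ is at most one plus the mixing time of the matrix $\mathbb EW(t)$. Also $D\le(n-1)/p$, where $p$ is the smallest positive probability of a link, because the set of nodes that reach $i$ grows backward in time with probability at least $p$ per step. The bound in [1] is of order $t^{-(1-\gamma)}$ for $\gamma>1/2$, and its constant contains the factor $n^{2n}$ on every network. The time $\tau$ can itself be exponential in $n$, but only on networks where push-sum is that slow.

## 5 Convergence Rate Analysis

The randomness of a particle has two sources, the graphs and its own moves. We first show that its own moves account for a fixed share of the variance of any function of its position. We then turn this into a contraction for the random products.

We will repeatedly use

$$\Delta(t,s)\le\Delta(t,r)\,\Delta(r,s),\qquad s\le r\le t. \tag{5}$$

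To see this, note that the laws started from $(a,j)$ and $(a,k)$ have the same mode marginal at time $r$. Their difference is therefore a nonnegative combination of differences of point masses at states $(b,i)$ and $(b,i')$, with total weight at most $\Delta(r,s)$.

### 5.1 Two Variance Inequalities

The first inequality is deterministic. The martingale identity behind it is a form of the quadratic Lyapunov identity used in [6].

**Lemma 1.** *Fix column-stochastic matrices $W(0),\dots,W(T-1)$ with diagonal entries at least $\eta$, a node $j$ and $\varphi\in\mathbb R^n$. Let $H=\varphi'\Phi(T,0)e_j$ and $V$ be the mean and variance of $\varphi_{X(T)}$ for a particle started at $j$. For an interval $I$ of times, let $H^I$ be the value of $H$ when each $W(t)$, $t\in I$, is replaced by the identity. For any family of disjoint intervals with at most $\ell$ elements each,*

$$\sum_I(H-H^I)^2\le\eta^{-\ell}\,V .$$

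*Proof.* Put $h_r=\Phi(T,r)'\varphi$ and $p_r=\Phi(r,0)e_j$. For $I=\{r,\dots,r'-1\}$ we have $H=p_r'h_r$ and $H^I=p_r'h_{r'}$. Hence

$$(H-H^I)^2\le\sum_ip_r(i)\big(h_{r'}(i)-h_r(i)\big)^2\le\eta^{-\ell}\,\mathbb E\big(h_{r'}(X(r'))-h_r(X(r))\big)^2,$$

because the particle stays in place throughout $I$ with probability at least $\eta^\ell$. The process $h_r(X(r))$ is a martingale that runs from $H$ to $\varphi_{X(T)}$. Its mean squared increments over disjoint intervals sum to at most $V$. ∎

For independent graphs, Lemma 1 combines directly with the Efron–Stein inequality. To handle memory, we need a version of that inequality for Markov paths. Related results include Wu's inequality under Dobrushin's condition [14], which need not hold here, and Bradley's theorem that the minorization in Assumption 1 implies interlaced $\rho$-mixing [15]. For a symmetric two-state chain, the order $B^2$ below agrees with Glauber's calculation [16].

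**Lemma 2.** *For $e\in[K]$, let $(\zeta^e_1,\dots,\zeta^e_{N_e})$ be independent paths of finite Markov chains started from fixed states $\zeta_0^e$. Suppose that chain $e$ has stationary law $\mu_e$ and transition probabilities $P_e(a,b)\ge\mu_e(b)/B$. Let $\mathbb E_l$ denote conditional expectation given all variables whose time index is not $l$. Then every function $H$ of the paths satisfies*

$$\operatorname{Var}H\le16B^2\sum_l\mathbb E(H-\mathbb E_lH)^2 .$$

*Proof.* We first take $K=1$ and drop the index $e$. Write $\|\cdot\|_{L^2}$ for the root mean square. Let $H_l=\mathbb E[H\mid\zeta_1,\dots,\zeta_l]$, and let

$$C_l=\sum_b\mu(b)\,H_l(\zeta_1,\dots,\zeta_{l-1},b)\quad(1\le l\le N),\qquad C_{N+1}=H .$$

Thus $C_l$ is the expected value of $H$ if the chain is restarted from $\mu$ at time $l$. Define

$$a_l=\|H_l-C_{l+1}\|_{L^2},\qquad b_l=\|H_l-C_l\|_{L^2},\qquad\delta_l=\|C_{l+1}-C_l\|_{L^2}.$$

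Since $C_l$ depends only on the path before time $l$,

$$v_l\triangleq\mathbb E(H_l-H_{l-1})^2=b_l^2-a_{l-1}^2 .$$

By the definition of $C_l$,

$$H_{l-1}-C_l=\sum_b\Big(P(\zeta_{l-1},b)-\frac{\mu(b)}B\Big)\big(H_l(\zeta_1,\dots,\zeta_{l-1},b)-C_l\big).$$

The coefficients are nonnegative, are at most $P(\zeta_{l-1},b)$, and sum to $1-1/B$. By Cauchy–Schwarz, $a_{l-1}^2\le(1-1/B)b_l^2$, that is, $b_l^2\le Bv_l$. Using $a_N=0$ and $b_l-a_l\le\delta_l$, we obtain

$$\operatorname{Var}H=\sum_{l=1}^Nv_l\le\sum_{l=1}^N(b_l^2-a_l^2)\le2\sum_{l=1}^Nb_l\delta_l\le2\sqrt{B\operatorname{Var}H}\,\Big(\sum_l\delta_l^2\Big)^{1/2}.$$

Therefore $\operatorname{Var}H\le4B\sum_l\delta_l^2$.

To bound $\delta_l$, take an independent stationary copy $\hat\zeta$ of the chain and form the spliced paths

$$Y=(\zeta_1,\dots,\zeta_{l-1},\hat\zeta_l,\dots,\hat\zeta_N),\qquad \hat Y=(\zeta_1,\dots,\zeta_l,\hat\zeta_{l+1},\dots,\hat\zeta_N).$$

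By stationarity, $C_l=\mathbb E[H(Y)\mid\zeta]$ and $C_{l+1}=\mathbb E[H(\hat Y)\mid\zeta]$. The laws of $Y$ and $\hat Y$ are each at most $B$ times the law of $\zeta$. The two paths agree except at time $l$, so the function $\mathbb E_lH$ takes the same value on both. Hence

$$\delta_l\le\|H(Y)-H(\hat Y)\|_{L^2}\le2\sqrt B\,\|H-\mathbb E_lH\|_{L^2},$$

which proves the case $K=1$.

For general $K$, let $\mathbb E^e_l$ be conditional expectation given all variables except $\zeta^e_l$, and the identity if $l>N_e$. For fixed $l$ these are commuting orthogonal projections with product $\mathbb E_l$. Write $H-\mathbb EH=\sum_e\Pi_eH$, where

$$\Pi_eH=\mathbb E[H\mid\zeta^1,\dots,\zeta^e]-\mathbb E[H\mid\zeta^1,\dots,\zeta^{e-1}].$$

The $\Pi_e$ are mutually orthogonal projections. They commute with $\mathbb E_l$, because averaging over a whole path commutes with every $\mathbb E^e_l$. Consequently,

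$$\sum_l\|(I-\mathbb E_l)H\|_{L^2}^2=\sum_{e,l}\|(I-\mathbb E_l)\Pi_eH\|_{L^2}^2\ge\sum_{e,l}\|(I-\mathbb E^e_l)\Pi_eH\|_{L^2}^2\ge\sum_e\frac{\|\Pi_eH\|_{L^2}^2}{16B^2}.$$

The last step applies the case $K=1$ to path $e$, over which $\Pi_eH$ has mean zero. The right side equals $\operatorname{Var}H/(16B^2)$. ∎

### 5.2 Convergence of the Matrix Products

We split time into blocks of length $T=Nm$, where

$$N=\lceil2\tau/m\rceil+\lceil B\ln(16K)\rceil,\qquad\text{so that}\quad T\le2\big(\tau+mB\ln(16K)\big).$$

To separate a block from its future, we must condition on its final mode. Lemma 2, however, concerns paths with a free right end. We reconcile the two by conditioning on everything after the last regeneration of each channel.

From time $s$ on, generate the *skeleton* $\zeta_l=\xi(s+lm)$ by the usual splitting construction. Independently for each $e$ and $l\ge1$, raise a flag with probability $1/B$. If it is raised, draw $\zeta_l^e$ from $\mu_e$. Otherwise draw it from the normalization of $Q_e^m(\zeta^e_{l-1},\cdot)-\mu_e/B$. Then fill in the stretches between skeleton times independently, each from its conditional law given its endpoints. This does not change the law of $\xi$.

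Let $R_e$ be the last flagged index of channel $e$ in $\{1,\dots,N\}$, with $R_e=1$ if there is none. Define

$$Z=\big(R_e,\zeta^e_{R_e},\dots,\zeta^e_N\big)_{e\in[K]},\qquad A=\Phi(s+T,s).$$

Note that $Z$ determines $\xi(s+T)$.

**Proposition 1.** *Fix $\xi(s)=a$, and let $\bar A=\mathbb E[A\mid Z]$ and $\gamma=\eta^{2m-1}/(34B^2)$. For all $j,k\in[n]$ and $\varphi\in\mathbb R^n$,*

$$\operatorname{Var}(\varphi'Ae_j\mid Z)\le(1-\gamma)\Big(\sum_i\bar A_{ij}\varphi_i^2-(\varphi'\bar Ae_j)^2\Big), \tag{6}$$

$$\mathbb E\,\|\bar A(e_j-e_k)\|_1^2\le\tfrac12 . \tag{7}$$

*Proof.* We shift time so that $s=0$. In the proof of (6), all expectations are conditional on $Z$. Let $H=\varphi'Ae_j$ and $V$ be as in Lemma 1, and put $\tilde H=\mathbb E[H\mid\zeta]$.

Given the skeleton, the stretches are independent and have $m-1$ elements each. The Efron–Stein inequality and Lemma 1 give

$$\mathbb E\operatorname{Var}(H\mid\zeta)\le\eta^{1-m}\,\mathbb EV.$$

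A flagged draw is independent of the past. Given $Z$, the pieces $(\zeta_1^e,\dots,\zeta^e_{R_e-1})$ are therefore independent, unconditioned Markov paths with transition matrices $Q_e^m$, and the rest of the skeleton of the block is fixed. So Lemma 2 applies to $\tilde H$.

For $1\le l<N$, let $I_l=\{t:(l-1)m<t<(l+1)m\}$. The function $\mathbb E[H^{I_l}\mid\zeta]$ does not depend on $\zeta_l$. Since conditional expectation minimizes the mean square error,

$$\mathbb E(\tilde H-\mathbb E_l\tilde H)^2\le\mathbb E\big(\tilde H-\mathbb E[H^{I_l}\mid\zeta]\big)^2\le\mathbb E(H-H^{I_l})^2 .$$

The intervals $I_l$ with even $l$ are disjoint, as are those with odd $l$. Lemmas 1 and 2 thus give $\operatorname{Var}\tilde H\le32B^2\eta^{1-2m}\,\mathbb EV$. Adding the two contributions,

$$\operatorname{Var}H\le33B^2\eta^{1-2m}\,\mathbb EV\le(\gamma^{-1}-1)\,\mathbb EV .$$

Equivalently, $\operatorname{Var}H\le(1-\gamma)(\operatorname{Var}H+\mathbb EV)$. The last bracket is the variance of $\varphi_{X(T)}$ given $Z$, which proves (6).

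For (7), put $\delta=\frac12\|\bar A(e_j-e_k)\|_1\le1$. The law of $Z$ does not depend on where the particle starts. Hence $\mathbb E\delta$ is the total variation distance between the laws of $(Z,X(T))$ from the starting nodes $j$ and $k$.

Let $t_0=m\lceil2\tau/m\rceil$. By (5), we can couple two copies so that $(\xi(t_0),X(t_0))$ agree with probability at least $15/16$. On that event, continue them identically, flags included. The two values of $(Z,X(T))$ then agree whenever every channel is flagged in $(t_0,T]$. This fails with probability at most $K(1-1/B)^{\lceil B\ln(16K)\rceil}\le1/16$. Thus $\mathbb E\delta\le1/8$, and $\mathbb E(2\delta)^2\le4\,\mathbb E\delta\le1/2$. ∎

*Proof of Theorem 1.* Fix $t$, and keep the skeleton anchored at the initial time $s$. Say that a block boundary $s'\le t$ has *radius* $r$ if there is a random vector $c\in\mathbb R^n$, depending only on $\xi(s')$ and on later modes and flags, such that

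$$\mathbb E\big[\|\Phi(t,s')e_j-c\|^2\mid\xi(s')=a\big]\le r^2\qquad\text{for all }a,j .$$

Every boundary has radius $1$, with $c=0$. We claim that if the end of a block has radius $r$, then its beginning has radius $\s\sqrt{1-\gamma/2}\;r$.

Consider the block from $s$ to $s+T$; the others are treated identically. Fix $\xi(s)=a$, let $c$ be the vector attached to time $s+T$, and put

$$u_i=\Phi(t,s+T)e_i-c,\qquad\bar u_j=\sum_i\bar A_{ij}u_i .$$

Then $\Phi(t,s)e_j-c=\sum_iA_{ij}u_i$.

Let $\mathcal H$ be generated by $Z$ and by all modes and flags after time $s+T$. The $u_i$ are $\mathcal H$-measurable. By the Markov property, the law of $A$ given $\mathcal H$ is its law given $Z$. Applying (6) to each coordinate,

$$\mathbb E\big[\|\Phi(t,s)e_j-c-\bar u_j\|^2\mid\mathcal H\big]\le(1-\gamma)\Big(\sum_i\bar A_{ij}\|u_i\|^2-\|\bar u_j\|^2\Big).$$

By convexity,

$$\|\bar u_j-\gamma\bar u_1\|^2\le(1-\gamma)\|\bar u_j\|^2+\gamma\|\bar u_j-\bar u_1\|^2.$$

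These two quantities are the conditional variance and squared bias of $\Phi(t,s)e_j$ about $\hat c=c+\gamma\bar u_1$. Adding them,

$$\mathbb E\big[\|\Phi(t,s)e_j-\hat c\|^2\mid\mathcal H\big]\le(1-\gamma)\sum_i\bar A_{ij}\|u_i\|^2+\gamma\|\bar u_j-\bar u_1\|^2 .$$

Now $\mathbb E[\|u_i\|^2\mid Z]\le r^2$. By Minkowski's inequality,

$$\mathbb E[\|\bar u_j-\bar u_1\|^2\mid Z]\le r^2\|\bar A(e_j-e_1)\|_1^2.$$

Taking expectations and using (7), we get $\mathbb E\|\Phi(t,s)e_j-\hat c\|^2\le(1-\gamma/2)r^2$. The vector $\hat c$ does not depend on $j$, so the claim holds.

Apply the claim backward over the $k=\lfloor(t-s)/T\rfloor$ complete blocks. For any vector $c$,

$$\Lambda(t,s)^2\le\max_j\|\Phi(t,s)e_j-c\|_1^2\le n\sum_j\|\Phi(t,s)e_j-c\|^2 .$$

It follows that

$$\mathbb E[\Lambda(t,s)\mid\xi(s)=a]\le n(1-\gamma/2)^{k/2}\le2n\,e^{-\gamma(t-s)/(4T)} .$$

Finally, $4T/\gamma\le272\,B^2\eta^{1-2m}(\tau+mB\ln(16K))\le\beta$. ∎

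*Proof of Corollary 1.* Window $k$ applies the matrix $\frac12\big(I+\Phi((k+1)\ell,k\ell)\big)$. This matrix is a function of $k$ and of the word $(\xi(k\ell),\dots,\xi(k\ell+\ell-1))$. The words form a Markov chain, which we regard as a single channel.

By the splitting construction and the stationarity of $\mu_e$,

$$Q_e^\ell(a,b)\ge\big(1-(1-1/B)^{\ell/m}\big)\mu_e(b)\ge\Big(1-\frac1{2K}\Big)\mu_e(b).$$

Multiplying over $e$, the $\ell$-step law of the mode dominates half of its stationary law. So the word chain and the window matrices satisfy the hypotheses of Theorem 1 with $K=1$, $m=2$, $B=2$ and $\eta=1/2$.

It remains to bound their first-moment mixing time. Consider two consecutive windows, the first of which has a known word. The particle takes part in the second with probability $1/2$. If it does, the laws of mode and position at the end of that window differ by at most $1/4$, since $\ell\ge\tau$. The next word depends on the past only through that mode. The coefficient $\Delta$ over two windows is therefore at most $5/8$. By (5), the first-moment mixing time is at most six windows, and Theorem 1 applies with a universal $\beta$. ∎

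### 5.3 Convergence of the Gated-Division Algorithm

Put $\bar{\mathbf g}(t)=\frac1n\sum_k\mathbf g_k(t)$ and $\bar{\mathbf x}(t)=\sum_{s<t}\bar{\mathbf g}(s)$. Let $r(t)$ be the largest $r\in\{0,\dots,t\}$ with $n\sum_{s<r}\Lambda(t,s)\le1/2$. It is non-decreasing in $t$.

**Lemma 3.** *If node $j$ is eligible at time $t$, then*

$$\|\mathbf x_j(t)/y_j(t)-\bar{\mathbf x}(t)\|\le L\big(2(t-r(t))+1\big).$$

*Proof.* Write $y=y_j(t)$ and $\epsilon_{ks}=\Phi_{jk}(t,s)-y/n$ for $s<t$. By (2) and (3),

$$\mathbf x_j(t)-y\,\bar{\mathbf x}(t)=\sum_{k,s}\epsilon_{ks}\,\mathbf g_k(s),\qquad\sum_{k,s}\epsilon_{ks}=w_j(t)-ty\le y-1 .$$

The number $y/n=\sum_l\Phi_{jl}(t,s)\,y_l(s)/n$ is a convex combination of the entries in row $j$, so $|\epsilon_{ks}|\le\Lambda(t,s)$. The negative parts of the $\epsilon_{ks}$ with $s<r(t)$ therefore sum to at most $1/2$. Every other negative part is at most $y/n$. Hence

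$$\sum_{k,s}|\epsilon_{ks}|\le y-1+2\big(\tfrac12+(t-r(t))y\big)=\big(2(t-r(t))+1\big)y,$$

and the lemma follows from $\|\mathbf g_k(s)\|\le L$. ∎

**Lemma 4.** *For all $i$ and $t$, $\ \mathbb E\|\mathbf q_i(t)-\bar{\mathbf x}(t)\|\le30LM$.*

*Proof.* Some node is eligible at time $t-D_i(t)$, and stamps do not decrease along time-respecting paths. So $\mathbf q_i(t)$ was computed by an eligible node at a time $\sigma\ge t-D_i(t)$. We also have $\|\bar{\mathbf x}(t)-\bar{\mathbf x}(\sigma)\|\le L(t-\sigma)$. Lemma 3 then gives

$$\|\mathbf q_i(t)-\bar{\mathbf x}(t)\|\le L(2Y+1),\qquad Y\triangleq t-r(t-D_i(t))\le t.$$

If $Y>2u$ for an integer $u\ge0$, then $D_i(t)>u$ or $r(t-u)<t-2u$. By Markov's inequality and (4), the second event has probability at most

$$2n\sum_{v>u}2ne^{-v/\beta}\le4n^2\beta e^{-u/\beta}.$$

Capping this bound at $1$ and summing over $u$,

$$\mathbb EY\le2\sum_{u\ge0}\mathbb P(Y>2u)\le2D+2+2\beta\big(1+\ln(4n^2\beta)\big)\le14M .$$

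Since $M\ge1$, the lemma follows. ∎

*Proof of Theorem 3.* What remains is the standard analysis of dual averaging [13]. Put $\bar{\mathbf z}(s)=-\alpha(s)\bar{\mathbf x}(s)$. Convexity and the Lipschitz bound give

$$\frac{F(\mathbf z_i(s))-F(\mathbf z^*)}n\le\bar{\mathbf g}(s)'(\bar{\mathbf z}(s)-\mathbf z^*)+L\|\mathbf z_i(s)-\bar{\mathbf z}(s)\|+\frac{2L}n\sum_k\|\mathbf z_k(s)-\bar{\mathbf z}(s)\| .$$

By Lemma 4, the last two terms together have expectation at most $90L^2M\alpha(s)$. For the first term, we use

$$\bar{\mathbf g}(s)'\bar{\mathbf z}(s)=\frac{\alpha(s)}2\big(\|\bar{\mathbf x}(s)\|^2-\|\bar{\mathbf x}(s+1)\|^2+\|\bar{\mathbf g}(s)\|^2\big).$$

As $\alpha$ is non-increasing and $\bar{\mathbf x}(0)=0$,

$$
\begin{aligned}
\sum_{s<t}\bar{\mathbf g}(s)'(\bar{\mathbf z}(s)-\mathbf z^*)&\le\frac{L^2}2\sum_{s<t}\alpha(s)-\frac{\alpha(t-1)}2\|\bar{\mathbf x}(t)\|^2-\bar{\mathbf x}(t)'\mathbf z^*\\
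&\le\frac{L^2}2\sum_{s<t}\alpha(s)+\frac{\|\mathbf z^*\|^2}{2\alpha(t-1)} .
\end{aligned}
$$

The result follows from $\sum_{s<t}\alpha(s)\le2\alpha_0\sqrt t$, the convexity of $F$ and $1+180M\le200M$. ∎

### 5.4 Lower Bounds

In both examples, each node has at most one out-neighbor besides itself. We may therefore let the particle toss an independent fair coin at each time. If the coin says *awake*, the particle follows its out-link when there is one. Otherwise it stays.

*Proof of Theorem 2, part 1.* The channel $\xi(t)\in\{0,1\}$ is redrawn from the Bernoulli law of mean $p$ with probability $1/B$ at each step, and otherwise keeps its value. The nodes are the pairs $(u,h)\in\mathbb Z_B\times\{0,1\}$. At time $t$, each node with $h\ne\xi(t)$ has the out-link

$$(u,h)\to\big(u+(h-\xi(t))\,t,\ \xi(t)\big),$$

and the other nodes have none.

*Upper bound on $\tau$.* Start at time $s$ in mode $a$. For $r\in\{s+1,\dots,s+B\}$, consider the event that the only change of the channel up to time $s+B+1$ occurs at $r$, and that the particle is awake at $s$ and at $r$. Its probability is at least

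$$\frac pB\Big(1-\frac1B\Big)^B\cdot\frac14\ge\frac p{16B}.$$

On this event the final mode is $1-a$ and the particle ends at $(u'+(2a-1)r,\,1-a)$, where $u'$ does not depend on $r$. As $r$ varies, the first coordinate covers $\mathbb Z_B$. So the laws from any two starting nodes overlap by at least $p/16$. By (5),

$$\tau\le(B+1)\lceil16\ln4/p\rceil\le35B/p.$$

*Lower bound on $\tau^*$.* Start the channel in its stationary law and the particle $(u(t),h(t))$ at $(u_0,\xi(0))$. Define its phase by $\theta(t)=u(t)+h(t)t\in\mathbb Z_B$. The choice of links gives $\theta(t+1)=\theta(t)+h(t+1)$. Hence

$$\theta(t)=u_0+\sum_{r<t}\xi(r)+E\pmod B,\qquad E=\sum_{r<t}\big(h(r+1)-\xi(r)\big).$$

Let $J_r=\xi(r-1)-\xi(r)$. The term of $E$ with index $0$ vanishes. The term with index $r\ge1$ is zero if the particle is awake at $r$, and otherwise equals the previous term plus $J_r$. Therefore $E=\sum_{r=1}^{t-1}J_rN_r$, where $N_r$ counts the consecutive sleeping steps starting at $r$ and before $t$.

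The $N_r$ are independent of $\xi$ and satisfy $\mathbb EN_r^2\le3$. The channel has covariance $p(1-p)(1-1/B)^v$ at lag $v$, so

$$\mathbb EJ_r^2=\frac{2p(1-p)}B,\qquad\mathbb EJ_rJ_{r+v}=-\frac{p(1-p)}{B^2}\Big(1-\frac1B\Big)^{v-1}\quad(v\ge1).$$

Thus $\sum_{r'}|\mathbb EJ_rJ_{r'}|\le4p/B$ for each $r$, and $\mathbb EE^2\le12pt/B$.

Compare $u_0=0$ with $u_0=B/2$. When $|E|<B/4$, their phases lie in two disjoint arcs determined by $\xi$. By Markov's inequality,

$$\mathbb E\Lambda(t,0)\ge1-2\,\mathbb P(|E|\ge B/4)\ge1-\frac{384\,pt}{B^3}.$$

The same lower bound holds for at least one initial mode, so $\tau^*\ge B^3/(512p)$. ∎

*Proof of Theorem 2, part 2.* Mark each integer independently with probability $1/(2k)$, and give each mark an independent fair bit. A mark is *active* if no other mark lies at distance less than $2k$.

The nodes are $(x,\mathsf L)$ and $(x,\mathsf R)$ with $x\in\mathbb Z_2$. An active mark at $r$ with bit $b$ triggers two stages:

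- during $[r,r+k)$, the links are $(x,\mathsf L)\to(x+b,\mathsf R)$;
- during $[r+k,r+2k)$, the links are $(x,\mathsf R)\to(x,\mathsf L)$.

At all other times there are only self-loops. Let $\xi(t)$ record the marks and bits in $(t-4k,t+2k]$, with positions taken relative to $t$. This is a Markov chain that determines $G(t)$ and is exactly stationary after $6k$ steps.

*Upper bound on $\tau$.* Start at time $0$ from any mode and node. With probability at least $4^{-8}$, the interval $(2k,16k]$ contains exactly two marks, at $r_1\in(4k,5k]$ and $r_2\in(7k,8k]$. Both are then active, and $\xi(14k)$ is the empty window.

Suppose also that the particle is awake at $r_1+k$, $r_2$ and $r_2+k$, which has probability $1/8$. It is then in layer $\mathsf L$ at time $r_2$, and returns to that layer shifted by the fresh bit of $r_2$. Its position at time $14k$ is thus uniform on layer $\mathsf L$. Hence $\Delta(14k,0)\le1-4^{-8}/8$, and (5) gives $\tau\le Ck$.

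*Lower bound on $\tau^*$.* Start from the empty window and condition on all marks. At most $t/k$ stages are completed by time $t$. The particle is awake at least once in each of them, except with probability at most $(t/k)2^{-k}$.

On that event, a particle from $(x,\mathsf L)$ is at $(x+S,\mathsf L)$ between cycles, where $S$ is the sum of the bits of the completed cycles. During a first stage with bit $b$, it is at $(x+S,\mathsf L)$ or $(x+S+b,\mathsf R)$. During a second stage, its first coordinate is $x+S+b$. In each case the possible positions for $x=0$ and $x=1$ are disjoint. Therefore

$$\Lambda(t,0)\ge1-2(t/k)2^{-k},$$

and $\tau^*\ge\frac38k2^k\ge2^k$. ∎

## References

[1] P. Rezaeinia and B. Gharesifard. Rate of convergence for distributed optimization with uncertain communications. arXiv:2003.10342, 2020.

[2] P. Rezaeinia, B. Gharesifard and T. Linder. Distributed optimization with uncertain communications. *IEEE Trans. Automatic Control*, pages 2746–2753, 2025.

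[3] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

[4] D. Kempe, A. Dobra and J. Gehrke. Gossip-based computation of aggregate information. *Proc. FOCS*, 2003.

[5] A. Tahbaz-Salehi and A. Jadbabaie. Consensus over ergodic stationary graph processes. *IEEE Trans. Automatic Control*, 2010.

[6] B. Touri and A. Nedić. Product of random stochastic matrices. *IEEE Trans. Automatic Control*, 2014.

[7] P. Rezaeinia, B. Gharesifard, T. Linder and B. Touri. Push-sum on random graphs. arXiv:1708.00915, 2017.

[8] B. Gerencsér and L. Gerencsér. Tight bounds on the convergence rate of generalized ratio consensus algorithms. *IEEE Trans. Automatic Control*, 2022.

[9] B. Gerencsér and M. Kornyik. On convergence rate bounds for Markovian push-sum algorithms. arXiv:2611.30824, 2026.

[10] A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Trans. Automatic Control*, 2015.

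[11] Y. Lin and J. Liu. Subgradient-push is of the optimal convergence rate. arXiv:2203.16623, 2022.

[12] K. I. Tsianos, S. Lawlor and M. G. Rabbat. Push-sum distributed dual averaging for convex optimization. *Proc. IEEE CDC*, 2012.

[13] J. C. Duchi, A. Agarwal and M. J. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Trans. Automatic Control*, 2012.

[14] L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Annals of Probability*, 2006.

[15] R. C. Bradley. Every "lower psi-mixing" Markov chain is "interlaced rho-mixing". *Stochastic Processes and their Applications*, 1997.

[16] R. J. Glauber. Time-dependent statistics of the Ising model. *Journal of Mathematical Physics*, 1963.
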